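# LAGRANGEAN DECOMPOSITION WITH MANY SMALL SUBPROBLEMS: THE ITERATION COMPLEXITY OF THE DUAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Consider a Lagrangean decomposition in which $k$ subproblems, each on a copy of at most $d$ variables with values in $[0,1]$, are attached to an explicitly known $x$-problem. An iteration solves each subproblem at most once, and the computations of the master are not counted. We show that the dual can be minimized over multipliers bounded by $R$, to within $\varepsilon R$ per copy constraint, in $O(d^{13/4}\varepsilon^{-1/2}\log^4(2/\varepsilon))$ iterations, whatever the value of $k$. On average, a subproblem is solved in only $O(d^3\log^5(2d/\varepsilon))$ of them. Conversely, every method, even a randomized one, needs $\Omega(\varepsilon^{-1/2})$ iterations on some 0-1 problems with $d=O(\log(1/\varepsilon))$. Among bounds polynomial in $d$ and independent of $k$, the optimal exponent of $1/\varepsilon$ is therefore $1/2$.*

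Keywords: Lagrangean decomposition; Lagrangean duality; integer programming; iteration complexity; cutting planes; maximum entropy; pointer chasing.

**Résumé.** — *On considère $k$ sous-problèmes d'au plus $d$ variables dans $[0,1]$, liés à un problème connu explicitement. Les calculs du programme maître ne sont pas comptés. Pour des multiplicateurs bornés par $R$, une erreur de $\varepsilon R$ par contrainte de copie est atteinte en $O(d^{13/4}\varepsilon^{-1/2}\log^4(2/\varepsilon))$ itérations. L'exposant $1/2$ est optimal parmi les bornes polynomiales en $d$ et indépendantes de $k$.*

Mots clés : décomposition lagrangienne; dualité; complexité en nombre d'itérations; plans sécants.

## 1. INTRODUCTION

When an integer program contains many small structured constraint sets, each of them can be given its own copy of the variables it involves. [Guignard and Kim (1987)] showed that dualizing the copy constraints amounts to optimizing over the intersection of the convex hulls of these sets. They left open how the dual should be optimized, and how it behaves as copies are added. We study the number of iterations required when the number $k$ of copies is arbitrarily large and each copy has at most $d$ variables.

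Two kinds of bounds are known. Those of the first kind grow slowly with the accuracy but polynomially with $k$. Up to logarithmic factors, cutting plane methods take $dk$ iterations [Lee, Sidford and Wong (2015)]. [Dong *et al.* (2022)] need only about $dk$ subproblem solutions in all, obtained one after another. Interior point methods take about $\sqrt{dk}$ iterations if barriers for the convex hulls are available [Nesterov and Nemirovskii (1994)].

Bounds of the second kind depend on the error $\varepsilon$ per copy constraint, but not on $k$. Subgradient optimization [Held, Wolfe and Crowder (1974)] takes $O(\varepsilon^{-2})$ iterations. Smoothing takes $O(\varepsilon^{-1})$ iterations with regularized subproblems [Nesterov (2005), Jojic, Gould and Koller (2010)]. To our knowledge, this is the best published exponent for general nonsmooth problems of our type. It cannot be improved when the subproblems have unrestricted dimension [Woodworth and Srebro (2016)], or when the linking constraints are accessible only through matrix-vector products [Ouyang and Xu (2021)]; see also [Klein and Young (2015)]. These lower bounds do not cover a master that knows the linking constraints and coordinates small subproblems.

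In the first part of this paper we show that the correct exponent for such a master is $1/2$. Theorem 8 gives a deterministic method whose error after $T$ iterations is of order $1/T^2$, up to a polynomial in $d$ and logarithmic factors. It assumes neither smoothness nor strong convexity, produces a primal solution as well, and solves each subproblem only $\mathrm{poly}(d,\log(1/\varepsilon))$ times on average. Theorem 11 shows that no method has a better exponent. Both results count subproblem solutions only; the work of the master is not counted.

Several ingredients are borrowed. Cutting an outer approximation of each block near a point selected by the entropic barrier of [Bubeck and Eldan (2019)] is due to [Dong *et al.* (2022)]. Increasing the weights of violated constraints is familiar from [Clarkson (1995)]. Round lower bounds for optimization have been derived from pointer chasing before, for instance by [Assadi, Chen and Khanna (2019)]. The main new step in our method is to let the slack accumulated in one phase absorb the violations of the next, by means of a second entropy.

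In the second part we apply the method to generalized assignment, resource constrained arborescences and multistage stochastic programs.

## 2. LAGRANGEAN DECOMPOSITION WITH MANY COPIES

We write $V(*)$ for the optimal value of a problem $(*)$, $\mathrm{Co}(S)$ for the convex hull of $S$, and $x[S]$ for the subvector of $x$ indexed by $S$. Consider

$$(P)\qquad \operatorname{Max}\{fx \mid x\in X,\ x[S_i]\in Y_i,\ i=1,\dots,k\},$$

where $X$ and the sets $Y_i\subseteq[0,1]^d$ are nonempty and compact. The index sets $S_i$ may overlap. Those with fewer than $d$ elements are padded with variables fixed at zero. Dualizing the $dk$ copy constraints $y_i=x[S_i]$ gives a problem $(LD_u)$ with

$$V(LD_u)=h_0(u)+\sum_{i=1}^k h_i(u_i),$$

$$h_0(u)=\operatorname*{Max}_{x\in X}\Big\{fx-\sum_i u_i\,x[S_i]\Big\},\qquad h_i(u_i)=\operatorname*{Max}_{y\in Y_i}u_iy .$$

The dual $(D)$ minimizes $V(LD_u)$ over all $u$, and $(D_R)$ minimizes it over $\|u\|_\infty\le R$. The two values agree whenever $(D)$ has an optimal solution in this box. The primal equivalent of $(D)$ identified by [Guignard and Kim (1987)] is

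$$(Q)\qquad \operatorname{Max}\{fx\mid x\in\mathrm{Co}(X),\ x[S_i]\in\mathrm{Co}(Y_i),\ i=1,\dots,k\}.$$

The minimax theorem gives the corresponding statement for $(D_R)$:

LEMMA 1: *$V(D_R)$ is the maximum of $fx-R\sum_i\|x[S_i]-y_i\|_1$ over $x\in\mathrm{Co}(X)$ and $y_i\in\mathrm{Co}(Y_i)$.*

A *method* knows $f$, $X$, $R$ and the $S_i$. It learns about $Y_i$ only by choosing a vector $u_i$ and receiving an optimal solution of the subproblem that defines $h_i(u_i)$. In one *iteration* it does this simultaneously for any set of subproblems, once for each.

### 2.1. A feasibility problem

We first treat a geometric problem, to which $(D_R)$ will be reduced. Let $m\ge2$, $U=[0,1]^m$ and $0<\eta\le1/3$. A closed convex set $C\subseteq U^k$ is known. Closed convex sets $K_1,\dots,K_k\subseteq U$ are given by oracles. On input $y$, oracle $i$ *accepts* if $y\in K_i$, and otherwise returns an affine function $g$ with $g\ge0$ on $K_i$ and $g(y)<0$. An iteration calls each oracle at most once. We assume:

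(A) *There is $z^*\in C$ such that each $K_i$ contains the cube $U_i$ of side $\eta$ centered at $z_i^*$.*

We seek $z\in C$ whose blocks $z_i$ are, on average, within $O(\eta)$ of the $K_i$.

The idea is as follows. We generate $T$ points of $C$ so that almost every block is infeasible at only a few of them. Their average violates a valid inequality by about $1/T$ at most. This is harmless if the previous phase left a slack of that order in the inequality. If the slack was smaller, each violation is typically of order $1/T$ itself, and so contributes about $1/T^2$ to the average.

We need three facts on log-concave distributions. Recall that their affine images are log-concave.

LEMMA 2 [*Lovász and Vempala* (2007), *section* 5]: *Let $\xi$ be a real log-concave random variable with mean $0$ and variance $1$. Then $\Pr(\xi\le0)\ge1/e$, the density of $\xi$ is at most $1$, and $\Pr(|\xi|>s)\le e^{1-s}$ for $s\ge0$.*

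For nonnegative functions $a,b$ on a common domain, let

$$I(a,b)=\int\big(a\ln(a/b)-a+b\big).$$

The integrand is nonnegative, and equals $b$ where $a=0$. For probability densities $p,q$ we use the standard inequalities

$$\|\sqrt q-\sqrt p\|_2^2\le I(q,p),\qquad \int\phi\,q\le I(q,p)+\ln\int e^{\phi}p .$$

Suppose $p$ is log-concave and $\xi$ is an affine function with mean $0$ and variance $1$ under $p$. Lemma 2 gives $\int e^{|\xi|/2}p\le1+e$, and hence

$$\int|\xi|\,q\le 2I(q,p)+3. \tag{2.1}$$

Fix the parameters

$$H=m\ln(1/\eta),\qquad \alpha=\frac1{10H},\qquad \gamma=\frac1{108\sqrt m},\qquad A=\frac{45mH}{\gamma},\qquad \beta=\frac1{7A},$$

$$M=\lceil20H\ln(3/\eta)\rceil,\qquad T=\big\lceil\sqrt{84AHM/\eta}\,\big\rceil,\qquad J=\lceil\log_2(2/\eta)\rceil .$$

Since $M\le41H^2\le AH$, we have $T\ge2M$. The method has $J$ *phases* of $T$ *rounds* each.

**Start of a phase.** A phase receives convex functions $N_i:U\to[1,1/\eta]$, with $N_i\equiv1$ in the first phase. Put

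$$B_i=\{v=(\lambda,\lambda y)\mid y\in U,\ 0\le\lambda\le1/N_i(y)\}\subseteq[0,1]^{m+1}.$$

This set is convex, being a level set of the perspective of $N_i$. Each block starts with the outer approximation $O_i^1=U$ and the weight $w_i^1=1$.

**The master of round $t$.** Its variables are a point $z\in C$ and nonnegative functions $p_i$ on $U$ and $r_i$ on $B_i$:

$$(MP_t)\qquad
\begin{aligned}
\operatorname{Min}\quad & F_t(p,r)=\sum_i w_i^t\,I(p_i,1)+\beta\sum_i I(r_i,1)\\
\text{s.t.}\quad & \int(1,y)\,p_i(y)\,dy=\int v\,r_i(v)\,dv=(1,z_i),\\
& p_i(y)=0\ \text{ and }\ r_i(\lambda,\lambda y)=0\quad\text{for } y\notin O_i^t .
\end{aligned}$$

Let $(z^t,p^t,r^t)$ be an optimal solution and $\mu_t$ the optimal value.

**The calls of round $t$.** Write the covariance matrix of $p_i^t$ as $\sum_{j=1}^m a_ja_j^{\top}$, and put

$$E_i^t(s)=\mathrm{Co}\{z_i^t\pm s\,a_j\mid j=1,\dots,m\}.$$

If $E_i^t(\gamma)$ lies in the convex hull of the points already accepted by oracle $i$ in this phase, block $i$ is *skipped*. Otherwise we submit $z_i^t$ and the $2m$ vertices of $E_i^t(1/6)$.

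If one of these points is rejected, the round is *bad* for $i$. We then obtain $O_i^{t+1}$ from $O_i^t$ by adding all the returned inequalities $g\ge0$, and set $w_i^{t+1}=(1+\alpha)w_i^t$. All other rounds, including skipped ones, are *good* for $i$ and leave its set and weight unchanged. A round takes at most $2m+1$ iterations.

After a good round, $E_i^t(\gamma)$ lies in the convex hull of accepted points. If $z_i^t\notin K_i$, the round is bad and $z_i^t$ itself is cut off.

**End of a phase.** The phase returns $\bar z=\frac1T\sum_t z^t$. Let $G_i$ be the set of affine functions that are at least $-1$ on $U$ and nonnegative at all points accepted by oracle $i$ in this phase. Define

$$\pi_i(g)=\frac1T\sum_{t\text{ good for }i}g(z_i^t),\qquad
N_i'(y)=\max\Big\{1,\ \sup_{g\in G_i}\frac{-g(y)}{\pi_i(g)+\eta}\Big\}. \tag{2.2}$$

For $g\in G_i$, the number $\pi_i(g)\ge0$ is the slack accumulated in the inequality $g\ge0$. The function $N_i'$ measures violations in units of that slack. It is convex, takes values in $[1,1/\eta]$, and is passed to the next phase.

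**Output.** If $\bar z^{(j)}$ is the point returned by phase $j$, the output is

$$\hat z=\sum_{j=1}^J2^j\bar z^{(j)}\Big/\sum_{j=1}^J2^j\ \in C .$$

### 2.2. Analysis of the method

The next lemma is the projection inequality of [Csiszár (1975)] in our setting.

LEMMA 3: *If $(MP_t)$ has a feasible solution of finite value, then it has an optimal solution, and the functions $p_i^t$ and $r_i^t$ are log-concave. Every feasible $(z,p,r)$ satisfies*

$$F_t(p,r)\ge\mu_t+\sum_iw_i^t\,I(p_i,p_i^t)+\beta\sum_iI(r_i,r_i^t). \tag{2.3}$$

*Proof.* — The function $F_t$ is convex and lower semicontinuous on $L^1$. Its level sets are uniformly integrable, hence weakly compact. The feasible set is weakly closed, because the domains are bounded and $C$ is closed. The minimum is therefore attained.

Among nonnegative functions on a convex body with prescribed positive mass and interior centroid, the unique minimizer of $I(\cdot,1)$ is the exponential of an affine function. Thus $p_i^t$ and $r_i^t$ have this form on the convex sets where they are allowed to be positive, and they are log-concave.

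If $F_t(p,r)$ is finite, the derivative of $F_t$ at $(p^t,r^t)$ in the direction of $(p,r)$ is

$$\sum_iw_i^t\int(p_i-p_i^t)\ln p_i^t+\beta\sum_i\int(r_i-r_i^t)\ln r_i^t,$$

with integrals over those convex sets. It is nonnegative by optimality. Now use $\int(a-b)\ln b=I(a,1)-I(b,1)-I(a,b)$. ■

Let $q_i$ be the uniform density on $U_i$. We shall show that every phase starts with

$$\sum_i\int N_i\,q_i\le Ak. \tag{2.4}$$

This is clear for the first phase. Within a phase, let $\rho_i$ be the sum of $N_i(z_i^t)$ over the rounds in which $z_i^t\notin K_i$.

LEMMA 4: *Under* (A) *and* (2.4), *all masters of the phase have optimal solutions, and:*

(i) *at most $\eta k$ blocks have more than $M$ bad rounds, and at most $20kH$ pairs $(i,t)$ are bad;*

(ii) $\sum_i\rho_i\le42AHk$;

(iii) $\sum_iI(q_i,p_i^t)\le4kH$ *for every $t$;*

(iv) $0\le\mu_t\le4kH$, *and* $\sum_iI(p_i^t,p_i^s)\le\mu_t-\mu_s$ *for $s<t$.*

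*Proof.* — We first construct a solution that is feasible in every round. Define $r_i^*$ on $B_i$ by

$$r_i^*(\lambda,\lambda y)=(m+2)\,N_i(y)^{m+2}\,q_i(y).$$

Since $dv=\lambda^m\,d\lambda\,dy$, integration over $0\le\lambda\le1/N_i(y)$ gives

$$\int v\,r_i^*\,dv=(1,z_i^*),\qquad \int r_i^*\,dv=\frac{m+2}{m+1}\int N_iq_i .$$

As $U_i\subseteq K_i\subseteq O_i^t$, the triple $(z^*,q,r^*)$ is feasible for $(MP_t)$, for $t=1,\dots,T+1$. The last of these masters is used only in the analysis.

We have $I(q_i,1)=H$. Also $\ln r_i^*\le\ln(m+2)+(2m+2)\ln(1/\eta)\le4H$, so that

$$I(r_i^*,1)\le\tfrac{16}{3}H\int N_iq_i+1\le7H\int N_iq_i .$$

Put $W_t=\sum_iw_i^t$. By (2.4),

$$0\le\mu_t\le F_t(q,r^*)\le HW_t+Hk. \tag{2.5}$$

In particular, lemma 3 applies. The feasible sets decrease with $t$ and the functions $F_t$ increase. For $s<t$, inequality (2.3) at round $s$ therefore gives

$$\mu_t-\mu_s\ge\sum_iw_i^s\,I(p_i^t,p_i^s)+\beta\sum_iI(r_i^t,r_i^s). \tag{2.6}$$

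Suppose round $t$ is bad for $i$, and let $g$ cut off a submitted point $y$. Then $g(y)$ differs from the mean of $g$ under $p_i^t$ by at most one sixth of a standard deviation. By lemma 2, the set $\{g<0\}$ has $p_i^t$-measure at least $1/e-1/6>1/5$. Since $p_i^{t+1}$ vanishes there,

$$w_i^t\,I(p_i^{t+1},p_i^t)\ge w_i^t/5=2H\,(w_i^{t+1}-w_i^t).$$

Suppose moreover that $z_i^t\notin K_i$, and let $g$ cut off $z_i^t$. The measure $\lambda r_i^t\,dv$ is a probability measure under which $y$ has mean $z_i^t$. By Jensen's inequality,

$$N_i(z_i^t)\le\int N_i(y)\,\lambda\,r_i^t\,dv\le\int r_i^t\,dv .$$

The linear function $(\lambda,\lambda y)\mapsto\lambda g(y)$ is negative at the centroid of $r_i^t$. By lemma 2, it is negative on a set carrying at least a fraction $1/e$ of the mass of $r_i^t$. Since $r_i^{t+1}$ vanishes on that set,

$$I(r_i^{t+1},r_i^t)\ge N_i(z_i^t)/3 .$$

Sum (2.6) over consecutive rounds and compare with (2.5). With $W=W_{T+1}\ge k$, we obtain

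$$2H(W-k)+\frac\beta3\sum_i\rho_i\le HW+Hk .$$

Hence $W\le3k$ and $\frac\beta3\sum_i\rho_i\le2Hk$. The latter inequality is (ii).

A block with more than $M$ bad rounds ends with weight at least $e^{\alpha M/2}\ge3/\eta$, and each bad pair adds at least $\alpha$ to the total weight. This proves (i).

Finally, the right-hand side of (2.5) is at most $4kH$. Statement (iii) follows from (2.3) applied to $(z^*,q,r^*)$, and (iv) follows from (2.5) and (2.6). ■

We can now verify that condition (2.4) passes from one phase to the next.

LEMMA 5: *Under* (A) *and* (2.4), *we have* $\sum_i\int N_i'q_i\le Ak$.

*Proof.* — Fix $i$ and $t$. Write $y=z_i^t+\sum_j\xi_j(y)\,a_j$, with the vectors $a_j$ of that round, and put

$$b_{it}(y)=\gamma^{-1}\sum_j|\xi_j(y)| .$$

Each $\xi_j$ has mean $0$ and variance $1$ under $p_i^t$. By (2.1) and lemma 4(iii),

$$\sum_i\int b_{it}\,q_i\le\frac m\gamma(8kH+3k)\le\frac{11mHk}{\gamma}. \tag{2.7}$$

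If round $t$ is good for $i$ and $g\in G_i$, then $g\ge0$ on $E_i^t(\gamma)$. Thus $|g(z_i^t+\gamma a_j)-g(z_i^t)|\le g(z_i^t)$ for every $j$, and

$$-g(y)\le b_{it}(y)\,g(z_i^t).$$

Suppose block $i$ has at most $M$ bad rounds, hence at least $T/2$ good ones. If $g(y)<0$, the inequality between harmonic and arithmetic means yields

$$\pi_i(g)\ge\frac{-g(y)}{T}\sum_{t\text{ good}}\frac1{b_{it}(y)}\ge\frac{-g(y)\,T}{4\sum_tb_{it}(y)} .$$

For such a block, $N_i'\le1+\frac4T\sum_tb_{it}$. There are at most $\eta k$ other blocks, and they have $N_i'\le1/\eta$. By (2.7), the sum to be bounded is at most $2k+44mHk/\gamma\le Ak$. ■

The next lemma bounds the number of calls. Its last step is the dyadic decomposition used in the Rademacher–Menshov inequality.

LEMMA 6: *Under* (A) *and* (2.4), *a phase makes $O(km^2H\log^2T)$ oracle calls.*

*Proof.* — Put $\delta_i(s,t)=\|\sqrt{p_i^t}-\sqrt{p_i^s}\|_2$. Call a round *successful* for $i$ if it is good but not skipped. We claim that if $s$ is successful, $t>s$ and $\delta_i(s,t)\le\gamma$, then block $i$ is skipped in round $t$.

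Let $\xi$ be any affine function with mean $0$ and variance $1$ under $p_i^s$. Its maximum on $E_i^s(1/6)$ is at least $1/(6\sqrt m)=18\gamma$. Let $\nu$ and $\sigma$ be its mean and standard deviation under $p_i^t$.

The event $|\xi|\le2$ has probability at least $3/4$ under $p_i^s$, hence at least $(\sqrt3/2-\gamma)^2\ge1/2$ under $p_i^t$. By lemma 2, the latter probability is at most $4/\sigma$, so $\sigma\le8$. The Cauchy–Schwarz inequality gives

$$|\nu|=\Big|\int\xi\,\big(\sqrt{p_i^t}-\sqrt{p_i^s}\big)\big(\sqrt{p_i^t}+\sqrt{p_i^s}\big)\Big|\le\gamma\,(\sigma+|\nu|+1),$$

whence $|\nu|\le10\gamma$. The maximum of $\xi$ on $E_i^t(\gamma)$ is thus at most $\nu+\gamma\sigma\le18\gamma$. Since $\xi$ was arbitrary, $E_i^t(\gamma)\subseteq E_i^s(1/6)$. This proves the claim.

Consequently, consecutive successful rounds $s<t$ satisfy $\delta_i(s,t)>\gamma$. Let $L=\lceil\log_2T\rceil$. The interval $[s,t]$ is a union of at most $2L$ nonoverlapping dyadic intervals $[s',t']$. By the triangle and Cauchy–Schwarz inequalities, the sum of $\delta_i(s',t')^2$ over these intervals is at least $\gamma^2/(2L)$. For a fixed block, different pairs of consecutive successful rounds use different dyadic intervals.

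By lemma 4(iv), the sum of $\delta_i(s',t')^2$ over all blocks and all dyadic intervals of one length in $[1,T]$ is at most $4kH$. There are $L$ lengths. So at most $k+8kHL^2/\gamma^2$ pairs $(i,t)$ are successful. At most $20kH$ pairs are bad, and each successful or bad pair costs $2m+1$ calls. ■

THEOREM 7: *Under* (A), *the output $\hat z\in C$ satisfies*

$$\sum_i\mathrm{dist}_\infty(\hat z_i,K_i)\le4\eta k .$$

*The method uses $O(m^{13/4}\eta^{-1/2}\log^3(1/\eta))$ iterations and $O(km^3\log^4(m/\eta))$ oracle calls.*

*Proof.* — By lemma 5, condition (2.4) holds in every phase. There are at most $(2m+1)JT$ iterations, and $T=O(m^{9/4}\eta^{-1/2}\log^2(1/\eta))$. Lemma 6 bounds the number of calls.

For each $i$, choose an affine function $g_i\ge0$ on $K_i$ whose linear part has $\ell_1$-norm at most $1$, and such that

$$-g_i(\hat z_i)=\mathrm{dist}_\infty(\hat z_i,K_i).$$

Take $g_i=0$ if $\hat z_i\in K_i$. Then $g_i\ge-1$ on $U$, so $g_i$ belongs to $G_i$ in every phase. Let $\pi_i^j$ be the slack $\pi_i(g_i)$ of phase $j$, and let

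$$\omega_i^j=\frac1T\sum_t\max\{0,-g_i(z_i^t)\}$$

be the violation in that phase. Then $g_i(\bar z_i^{(j)})\ge\pi_i^j-\omega_i^j$ and $\omega_i^j\le1$.

Let $j\ge2$, and suppose block $i$ has at most $M$ bad rounds in phase $j$. Only rounds with $z_i^t\notin K_i$ contribute to $\omega_i^j$, and these are bad. Using (2.2), with $\rho_i$ taken in phase $j$, we have both

$$\omega_i^j\le\frac MT\qquad\text{and}\qquad\omega_i^j\le\frac{\rho_i}{T}\,(\pi_i^{j-1}+\eta).$$

Use the first bound if $\pi_i^{j-1}+\eta\ge2M/T$, and the second otherwise. In either case,

$$\omega_i^j\le\frac{\pi_i^{j-1}+\eta}2+\frac{2M\rho_i}{T^2}.$$

The remaining blocks contribute at most $\eta k$ in all. By lemma 4(ii) and the choice of $T$,

$$\sum_i\omega_i^j\le\frac12\sum_i\pi_i^{j-1}+\frac52\,\eta k .$$

Multiply by $2^j$ and sum. The slacks cancel, leaving

$$\sum_{j=1}^J2^j\sum_ig_i(\bar z_i^{(j)})\ge-2k-\frac52\,\eta k\sum_{j=2}^J2^j .$$

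Division by $\sum_j2^j\ge2/\eta$ gives $\sum_ig_i(\hat z_i)\ge-\frac72\eta k$. ■

### 2.3. Optimization of the dual

We now apply theorem 7 to the epigraphs of the functions $h_i$.

THEOREM 8: *Let $R>0$ and $0<\varepsilon\le1$. There is a deterministic method which finds $u$ with $\|u\|_\infty\le R$, a point $x\in\mathrm{Co}(X)$, and convex combinations $y_i$ of subproblem solutions, such that*

$$V(LD_u)-\Big(fx-R\sum_i\|x[S_i]-y_i\|_1\Big)\le\varepsilon Rdk. \tag{2.8}$$

*In particular, $V(LD_u)\le V(D_R)+\varepsilon Rdk$. The method uses*

$$O\big(d^{13/4}\,\varepsilon^{-1/2}\log^4(2/\varepsilon)\big)$$

*iterations and solves $O(kd^3\log^5(2d/\varepsilon))$ subproblems in all.*

*Proof.* — After scaling $f$, assume $R=1$. Put $m=d+1$ and $\eta=\varepsilon/40$. For a level $\theta$, define

$$K_i=\{(u_i,\tau_i)\in[-2,2]^m\mid h_i(u_i)\le d(\tau_i+4\eta)\},$$

$$C_\theta=\Big\{(u_i,\tau_i)_{i\le k}\in[-1,1]^{mk}\ \Big|\ h_0(u)+d\sum_i\tau_i\le\theta\Big\}.$$

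One subproblem solution $y$ at $u_i$ implements the oracle for $K_i$. Indeed, a point outside $K_i$ violates either a bound or the valid inequality $u_iy\le d(\tau_i+4\eta)$. We apply the method of section 2.1 after rescaling $[-2,2]^m$ to $U$.

Each $h_i$ is $d$-Lipschitz for the norm $\|\cdot\|_\infty$, and $|h_i|\le d$ on $[-1,1]^d$. If $\theta\ge V(D_1)$ and $u^*$ solves $(D_1)$, then (A) holds with $z_i^*=(u_i^*,h_i(u_i^*)/d)$. Theorem 7 then yields a point of $C_\theta$ whose distances $\Delta_i$ to the $K_i$, in the original scale, sum to at most $16\eta k$. At this point $h_i(u_i)\le d(\tau_i+4\eta+2\Delta_i)$, so that

$$V(LD_u)\le\theta+36\eta dk. \tag{2.9}$$

For an arbitrary $\theta$, say that the run *fails* if a master has no solution of finite value, if the counts of theorem 7 would be exceeded, or if the output violates (2.9). The last condition is tested in one iteration. Failure proves that $\theta<V(D_1)$.

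Let $u^0$ minimize $h_0$ on the box, and put $\theta^\pm=h_0(u^0)\pm dk$. Then $\theta^-\le V(D_1)$ and $V(LD_{u^0})\le\theta^+$. Bisect the interval $[\theta^-,\theta^+]$: replace $\theta^-$ after a failure, and otherwise replace $\theta^+$ and the incumbent $u$. After $O(\log(2/\varepsilon))$ runs, $\theta^+-\theta^-\le4\eta dk$. The incumbent then satisfies

$$V(LD_u)\le V(D_1)+\varepsilon dk .$$

To obtain $x$ and the $y_i$, solve all subproblems once more at $u$. Let $\hat Y_i$ be the set of all solutions returned for subproblem $i$ during the whole computation. Every answer received is also a correct answer for the instance with $\hat Y_i$ in place of $Y_i$. The guarantee just proved therefore holds for that instance, with the same $u$ and the same value $V(LD_u)$. Lemma 1, applied to this explicitly known instance, gives $x$ and $y_i\in\mathrm{Co}(\hat Y_i)$ satisfying (2.8). ■

If only a primal solution is wanted, no bound on the multipliers is needed.

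COROLLARY 9: *Suppose $(Q)$ is feasible, and let $\Delta=\max_Xfx-\min_Xfx$. With $O(\log(2/\varepsilon))$ applications of theorem 8, one finds $x\in\mathrm{Co}(X)$ and $y_i\in\mathrm{Co}(Y_i)$ such that*

$$fx\ge V(Q)-\varepsilon\Delta,\qquad\sum_i\|x[S_i]-y_i\|_1\le\varepsilon dk .$$

*Proof.* — Apply theorem 8 with objective $0$, with $R=1$, and with $X$ replaced by $\{x\in\mathrm{Co}(X)\mid fx\ge\theta\}$. If $\theta\le V(Q)$, the dual value of this instance is $0$ by lemma 1, and (2.8) gives the second inequality. Failure of that inequality thus proves $\theta>V(Q)$. Start with $\theta=\min_Xfx$ and bisect the range of $fx$. ■

### 2.4. A matching lower bound

The exponent $1/2$ cannot be improved, even if the subproblems are of only two kinds and the $x$-problem is a longest path problem.

We use the pointer chasing problem studied by [Nisan and Wigderson (1993)]. Two players hold maps $\psi_1$ and $\psi_2$, respectively, from $\{1,\dots,n\}$ to itself. Put $w_0=1$. Let $w_t=\psi_1(w_{t-1})$ for odd $t$ and $w_t=\psi_2(w_{t-1})$ for even $t$.

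LEMMA 10 [*Mao, Yang and Zhang* (2024)]: *Suppose the players exchange at most $\ell-1$ messages, the first player speaking first, and determine the parity of $w_\ell$ with probability at least $2/3$ on every input. Then they exchange $\Omega(n/\ell)$ bits in the worst case, even with shared randomness.*

THEOREM 11: *For every sufficiently small $\varepsilon>0$, there is a family of 0-1 problems $(P)$ with common $f$, $X$ and $S_i$, with $d=O(\log(1/\varepsilon))$ and $k=O(\varepsilon^{-3/2})$, such that:*

(i) *each dual $(D)$ has an optimal solution with $\|u\|_\infty\le1$;*

(ii) *any randomized method which, on each problem of the family, estimates $V(D)$ to within $\varepsilon dk$ with probability at least $2/3$ needs $\Omega(\varepsilon^{-1/2})$ iterations in the worst case.*

*Proof.* — Put $\ell=\lfloor1/(300\sqrt\varepsilon)\rfloor$ and $n=2\ell^6$. Choose a prime $s$ with $160\ell\le s\le320\ell$. As in the codes of [Kautz and Singleton (1964)], assign to the numbers $v=1,\dots,n$ distinct polynomials $\varphi_v$ of degree at most $5$ over $\mathbb F_s$. Two of them agree at no more than $5$ points.

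Put $b=\lceil8\ln n\rceil$. A Hamming ball of radius $b/4$ contains at most a fraction $e^{-b/8}\le1/n$ of $\{0,1\}^b$. We can therefore choose greedily words $c(1),\dots,c(n)$ whose Hamming distances satisfy $\delta(v,w)\ge b/4$ for $v\ne w$. With $e(v)=(c(v),\mathbf 1-c(v))$, we have

$$(\mathbf 1-e(w))\,e(v)=\delta(v,w).$$

*The problems.* There are $k=\ell s^2$ disjoint blocks of $d=4b$ variables, indexed by $(t,a,a')$ with $1\le t\le\ell$ and $a,a'\in\mathbb F_s$. There is one further variable $x_0$. The set $X$ contains one vector for each sequence $v_0=1,v_1,\dots,v_\ell$ in $\{1,\dots,n\}$. In that vector, $x_0$ is the parity of $v_\ell$, and block $(t,a,a')$ equals

$$\big(e(v_{t-1}),e(v_t)\big)\ \text{ if }\varphi_{v_{t-1}}(a)=a',\qquad 0\ \text{ otherwise}.$$

Linear optimization over $X$ is a longest path problem in an acyclic graph with $\ell n+1$ nodes. The objective is $\Gamma x_0$, where $\Gamma=bs/32$. The constraint set of block $(t,a,a')$ is

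$$\{0\}\cup\{(e(v),e(\psi(v)))\mid v=1,\dots,n\},$$

where $\psi=\psi_1$ for odd $t$ and $\psi=\psi_2$ for even $t$.

*The dual value.* The sequence $w_0,\dots,w_\ell$ gives a feasible solution of $(P)$. If $w_\ell$ is odd, it follows that $V(D)=\Gamma$, attained at $u=0$.

Suppose $w_\ell$ is even. Give each block $(t,a,\varphi_{w_{t-1}}(a))$ the multiplier

$$\Big(-(\mathbf 1-e(w_{t-1})),\ \tfrac14(\mathbf 1-e(w_t))\Big),$$

and give all other blocks the multiplier $0$. The product of this vector with $(e(v),e(v'))$ is

$$\tfrac14\,\delta(v',w_t)-\delta(v,w_{t-1}).$$

On the constraint set of the block, this is $0$ if $v=w_{t-1}$ and at most $0$ otherwise. Thus $h_i(u_i)=0$ for every subproblem $i$.

In the $x$-problem, the sequence $w$ has value $0$. Consider another sequence $v$, which first differs from $w$ at index $t$, and evaluate $\sum_iu_ix[S_i]$ layer by layer. Layers before $t$ contribute $0$. Layer $t$ contributes at least $sb/16$. A later layer $t'$ contributes at least $0$ if $v_{t'-1}=w_{t'-1}$. Otherwise at most $5$ of its blocks contribute, each at least $-b$. Hence

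$$\sum_iu_ix[S_i]\ge sb/16-5b\ell\ge\Gamma .$$

Therefore $h_0(u)=0$ and $V(D)=0$. This proves (i).

*The reduction.* We have $\Gamma/(dk)=1/(128\ell s)>2\varepsilon$. An estimate as in (ii) thus determines the parity of $w_\ell$.

The players can simulate the method with shared randomness, breaking ties in the subproblems lexicographically. In each iteration the first player sends the solutions for the odd layers, and then the second sends those for the even layers. Fewer than $\ell/2$ iterations would give at most $\ell-1$ messages, of total length $O(\ell kd)=O(\ell^4\log\ell)$. Lemma 10 requires $\Omega(\ell^5)$ bits, a contradiction for large $\ell$. ■

The same lower bound holds for finding multipliers within $\varepsilon dk$ of optimality, since one more iteration evaluates $V(LD_u)$.

Notice also that the reduction uses only the length of the answers. For a fixed integer $j\ge1$, take $n=2\ell^{j+6}$, polynomials of degree at most $j+5$, and a prime $s$ between $32(j+5)\ell$ and $64(j+5)\ell$. Let $\ell$ be a sufficiently small multiple of $\varepsilon^{-1/2}$. The proof then allows each subproblem to return any message of $\ell^j$ bits per iteration, with constants depending on $j$. Returning many solutions or cuts at once does not change the exponent.

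## 3. APPLICATION PROBLEMS

In each of the following problems, an instance grows by acquiring more subproblems of limited size. Section 2 then gives an iteration count that does not depend on the size of the instance.

### 3.1. The generalized assignment problem

Consider the profit version, with nonnegative data and with variables for the eligible pairs of agent $i$ and job $j$:

$$\text{(GAP)}\qquad
\begin{aligned}
\operatorname{Max}\ &\sum_{i,j}c_{ij}x_{ij}\\
\text{s.t. }&\sum_ix_{ij}\le1, &&\forall j, &&(3.1)\\
&\sum_ja_{ij}x_{ij}\le b_i, &&\forall i, &&(3.2)\\
&x_{ij}\in\{0,1\}. && &&(3.3)
\end{aligned}$$

Suppose that each agent and each job belongs to at most $d$ eligible pairs, that $1\le c_{ij}\le R$, and that each of the $k$ agents can perform at least one job. Let $X$ be defined by (3.1) and (3.3), and let $Y_i$ be the knapsack set of agent $i$.

Take $u$, $x$ and $y$ from theorem 8, and put $x'=\min(x,y)$ componentwise. All the convex hulls involved are closed downwards in the nonnegative orthant, so $x'$ is feasible for $(Q)$. By (2.8),

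$$cx'\le V(Q)\le V(LD_u)\le cx'+\varepsilon Rdk .$$

If every agent selects one job it can perform, at least $k/d$ distinct jobs are selected. Hence $V(Q)\ge k/d$. For $0<\delta\le1$, take $\varepsilon=\delta/(Rd^2)$. The decomposition bound is then certified to relative accuracy $\delta$ in

$$O\big(d^{17/4}\sqrt{R/\delta}\,\log^4(2Rd/\delta)\big)$$

iterations, for any number of agents.

### 3.2. The resource constrained arborescence problem

The decomposition $(D1)$ in section 3.2 of [Guignard and Kim (1987)] has an arborescence problem as its $x$-problem, and one knapsack for the arcs leaving each node. Suppose the outdegrees are at most $d$ and the instance is feasible. No bound on the multipliers is apparent, so we use corollary 9 with $f$ equal to minus the cost vector.

After $O(d^{13/4}\varepsilon^{-1/2}\log^5(2/\varepsilon))$ iterations, we have a point of the arborescence polytope of cost at most $V(D1)+\varepsilon\Delta$. It satisfies all subtour elimination constraints exactly. Its average $\ell_1$-distance to the knapsack polytopes is at most $\varepsilon d$.

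### 3.3. Multistage stochastic programs

In the scenario decomposition of [Carøe and Schultz (1999)], each scenario has its own copy of the decisions. Suppose there are $k$ equally likely scenarios, each with $d$ variables in $[0,1]$ over all stages and a compact feasible set $Y_i$. Let $X$ consist of the bounds, the nonanticipativity constraints and any other explicit linear constraints linking the scenarios.

If $(Q)$ is feasible, corollary 9 gives a fractional policy in $X$ whose expected profit is at least $V(Q)-\varepsilon\Delta$. Its expected $\ell_1$-distance to the convex hull of its scenario's feasible set is at most $\varepsilon d$. The iteration count is that of section 3.2, for any number of scenarios and any shape of the scenario tree.

## 4. CONCLUSION

For a fixed error per copy constraint, the number of iterations stays bounded as small subproblems are added. If polynomial dependence on their size is allowed, that number is $\varepsilon^{-1/2}$ up to logarithmic factors. At high accuracy a typical subproblem is idle in most iterations, because its earlier solutions already predict the effect of the new multipliers well enough.

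Three questions remain. Our master involves integrals in dimensions $d+1$ and $d+2$; its running time has not been analyzed, and a practical method would need a cheaper one. The power of $d$ in theorem 8 is probably not the best. Finally, the lower bound uses an $x$-problem of size polynomial in $1/\varepsilon$, and we do not know whether a faster rate is possible when $X$ is merely a box.
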